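\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title{\Large\bf Conjugate times and one-point terminal constraints\\ for a stochastic delayed system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a sample-wise terminal constraint for a stochastic differential delayed equation can be met when the constraint set is a single point. The coefficients are deterministic and sufficiently smooth, and the control corresponds bijectively to the diffusion coefficient. Without delay, only the endpoint of the noiseless trajectory can then be reached with probability one. With delay, the local answer depends on the conjugate times, at which the fundamental matrix of the linearized equation is singular. In dimension $n\ge2$, for an open dense set of time-dependent coefficients, the system is locally exactly controllable to deterministic points if and only if a conjugate time exists. For scalar systems and for systems with uncontrolled drift, we give a necessary and sufficient second-order condition, provided that the conjugate times are folds in general position. Linear systems and a production-consumption model are treated as applications.
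\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations (BSDEs in short) have been used to describe the terminal states that a controlled diffusion can attain. Ji and Zhou \cite{JZ} treated sample-wise terminal constraints in this way, taking the terminal state as the control variable. Wen and Shi \cite{WS} carried the method over to the stochastic differential delayed equation (SDDE in short)
\begin{equation}\label{orig}
\begin{cases}
dX(t)=b(t,X(t),X(t-\delta),u(t))dt+\sigma(t,X(t),X(t-\delta),u(t))dW(t), & 0\le t\le T;\\
X(t)=\eta(t), & -\delta\le t\le0,
\end{cases}
\end{equation}
under the constraint $X(T)\in K$ a.s., with $K\subset\R^n$ convex. They assume that $u\mapsto q=\sigma(t,x,y,u)$ is a bijection of $\R^{n\times d}$, rewrite (\ref{orig}) as a time-delayed BSDE, and derive a maximum principle. Their argument uses the well-posedness of that BSDE for small delays; see \cite{CH,DI,LT} for results of this kind.

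We study a question that precedes optimization: \emph{can the constraint be met when $K$ is a single point?} The choice $q=0$ gives a deterministic trajectory $\bar x$, and every other choice introduces noise. If the delay is zero or small enough, the BSDE with a constant terminal value has only a deterministic solution. Then $\bar x(T)$ is the only point that can be reached. We ask whether a longer delay allows the controller to steer with the noise and still have no randomness left at time $T$.

The controllability criteria known to us do not address this. Peng \cite{Peng} characterized exact controllability of linear systems, with random targets, by a rank condition. Extensions are given in \cite{WYYY,BSX} and, for discrete time with delay, in \cite{XZ}. When the diffusion is fully controlled, these criteria rest on a part of the control that acts on the drift alone, and (\ref{orig}) has no such part. The closest work is that of Delong and Imkeller \cite[Section 3]{DI}. They found scalar linear time-delayed BSDEs that have no solution, or many initial values, at a critical horizon. In those critical examples the martingale integrand is still determined by the terminal value, and it vanishes when that value is constant.

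Let $\Phi(s)$ be the linear response of the noiseless endpoint to a displacement of the state at time $s$. We call $s$ \emph{conjugate} if $\det\Phi(s)=0$, which cannot happen without delay. We call the system \emph{locally controllable} if, within every tube around $\bar x$, it can reach every point sufficiently near $\bar x(T)$ almost surely, using square integrable controls. Under the smoothness assumption (H2.1) we prove the following.
\begin{itemize}
\item Without conjugate times, only $\bar x(T)$ can be reached within a thin tube (Theorem \ref{rigid}).
\item One conjugate time of fold type, together with a rank condition, gives local controllability (Theorem \ref{main}). Consequently, for $n\ge2$ and an open dense set of time-dependent coefficients, local controllability is equivalent to the existence of a conjugate time (Theorem \ref{generic}).
\item Suppose that $n=1$ or that the drift is uncontrolled, and that the conjugate times are folds in general position. Then the system is locally controllable if and only if certain second-order vectors, one for each fold, positively span $\R^n$ (Corollary \ref{iff}).
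\end{itemize}

The mechanism is as follows. Near a fold there is a displacement $e\ne0$ that has no effect on the endpoint. In a short time the noise can imitate a jump by $e$ with a small probability $\rho$. The system forgets the jump by time $T$, but it does not forget the compensating displacement $-\rho e$, and this steers it.

Two difficulties arise. First, the target has to be hit exactly, although the paths are continuous and the time-delayed BSDE is ill posed. We therefore solve BSDEs only on short intervals, with terminal conditions that depend on the path, and remove the final error by Brouwer's theorem. Second, a jump supplies only one direction. Further directions come from other folds, or from the dependence of the drift on the control.

Several ideas are borrowed. The link between conjugate points and loss of rigidity is modelled on the deterministic theory of abnormal extremals of Agrachev and Sarychev \cite{AS}. Randomizing between deterministic continuations recalls the sunspot equilibria of Cass and Shell \cite{CS}. The pasting of controls is a case of the geometric dynamic programming of Soner and Touzi \cite{ST}.

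Section 2 collects the facts on SDDEs and BSDEs that we need. Section 3 formulates the problem and proves the results above. Section 4 treats linear systems and a scalar model.

\section{Preliminaries}

Fix $T,\delta>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$, and let $\mathbb F^t=\{\mathcal F^t_s\}_{s\ge t}$ be the augmented filtration of its increments after $t$. A \emph{control} is a progressively measurable, square integrable, $\R^{n\times d}$-valued process $q$, with columns $q_1,\dots,q_d$. For processes, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the norms of $L^2(ds\times P)$ and $L^\infty(ds\times P)$ on the interval under consideration. The constant $c$ may change from line to line.

Consider the equation
\begin{equation}\label{sys}
dX(s)=g(s,X(s),X(s-\delta),q(s))ds+q(s)dW(s)
\end{equation}
under the following assumption.
\begin{itemize}
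\item[$\mathbf{(H2.1)}$] The function $g:[0,T]\times\R^n\times\R^n\times\R^{n\times d}\to\R^n$ is continuous. Its first derivative $Dg$ in $(x,y,q)$ is bounded and jointly continuous, and so is the second derivative $D^2F$ in $(x,y)$ of $F(t,x,y):=g(t,x,y,0)$.
\end{itemize}
In this section we also assume that $g(t,0,0,0)=0$.

A \emph{state} at time $t$ is an element $z=(\varphi,x)$ of the Hilbert space $\mathbb S_t=L^2(0,t;\R^n)\times\R^n$. The past $\varphi$ is extended by zero to negative times. For each control, (\ref{sys}) has a unique solution with $X=\varphi$ before $t$ and $X(t)=x$. We write $Z(s)=(X|_{(0,s)},X(s))\in\mathbb S_s$. If $\Delta$ denotes the difference between two solutions, Gronwall's lemma gives
\begin{equation}\label{fwd}
E\sup_{t\le s\le T}|\Delta X(s)|^2\le c\big(E\|\Delta z\|^2+\|\Delta q\|^2\big).
\end{equation}
Here the initial states may be $\mathcal F_t$-measurable.

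On an interval $[t,t']$ of length $h\le\delta$, the delayed term is prescribed by $\varphi$. Hence (\ref{sys}) with $X(t')=\xi\in L^2(\mathcal F^t_{t'})$ is a classical Lipschitz BSDE. It has a unique square integrable $\mathbb F^t$-adapted solution, $X(t)$ is deterministic, and
\begin{equation}\label{bwd}
|\Delta X(s)|^2+E\Big[\int_s^{t'}|\Delta q(\tau)|^2d\tau\Big|\mathcal F_s\Big]\le c\big(E[|\Delta\xi|^2|\mathcal F_s]+\|\Delta\varphi\|^2\big);
\end{equation}
see \cite{PP,EPQ}. We need a version whose terminal value depends on the solution.

\begin{proposition}\label{window}
Let $\chi_j:L^2(0,t';\R^n)\to\R^n$ be finitely many $\Lambda$-Lipschitz maps, and let $\{\Omega_j\}\subset\mathcal F^t_{t'}$ be a partition. If $h=t'-t$ is small enough, depending only on $g$ and $\Lambda$, then for each past $\varphi$ equation (\ref{sys}) has a unique square integrable $\mathbb F^t$-adapted solution on $[t,t']$ with
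\[
X(t')=\chi_j(X|_{(0,t')})\quad\text{on }\Omega_j .
\]
With a constant $c_0$ independent of $\Lambda$, $t$ and $t'$,
\begin{equation}\label{west}
\|X\|_\infty+\|q\|\le c_0\big(\max_j|\chi_j(0)|+(1+\Lambda)\|\varphi\|\big),\qquad
\|\Delta X\|_\infty+\|\Delta q\|\le c_0(1+\Lambda)\|\Delta\varphi\|.
\end{equation}
Moreover, $X(t)$ depends continuously on the indicators $1_{\Omega_j}\in L^2$.
\end{proposition}

\begin{proof}
Let $X^\xi$ be the solution with past $\varphi$ and terminal value $\xi$. By (\ref{bwd}), the map $\xi\mapsto\sum_j1_{\Omega_j}\chi_j(X^\xi|_{(0,t')})$ has Lipschitz constant $\Lambda\sqrt{ch}$ both on $L^2$ and on $L^\infty$. Choose $h$ so that this is at most $1/2$. The fixed point satisfies
\[
\|\xi\|_\infty\le\max_j|\chi_j(0)|+\Lambda\|\varphi\|+\tfrac12(\|\xi\|_\infty+\|\varphi\|).
\]
Differences satisfy the same inequality without the first term on the right. Now (\ref{bwd}) gives (\ref{west}). The last assertion is the continuity of the fixed point of a uniform contraction on $L^2$.
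\end{proof}

Given $r>0$ and $k\in\R^n$, call $z\in\mathbb S_t$ \emph{$k$-feasible} if some $\mathbb F^t$-adapted control, applied from $z$, gives $|X|\le r$ on $[t,T]$ and $X(T)=k$ a.s.

\begin{proposition}\label{paste}
Suppose that an $\mathbb F^t$-adapted control, applied from $z\in\mathbb S_t$, gives $|X|\le r$ on $[t,t']$ and a state $Z(t')$ that is a.s.\ $k$-feasible. Then $z$ is $k$-feasible.
\end{proposition}

\begin{proof}
Let $\mathcal D$ be the set of pairs $(z',q)$ such that $q$ realizes the $k$-feasibility of $z'\in\mathbb S_{t'}$. By (\ref{fwd}), $\mathcal D$ is closed in a product of separable Hilbert spaces. It\^o's formula for $|X|^2$ gives $\|q\|\le c(r+\|z'\|)$ on $\mathcal D$.

A closed subset of a product of Polish spaces admits a universally measurable selection over its projection \cite[Proposition 7.49]{BS}. Hence there is a square integrable $\mathcal F^t_{t'}$-measurable random element $\widehat q$ with $(Z(t'),\widehat q)\in\mathcal D$ a.s. Approximate this pair in $L^2$ by $\mathcal F^t_{t'}$-measurable pairs taking finitely many values in $\mathcal D$. Each of these defines an $\mathbb F^t$-adapted control on $[t',T]$ that gives $|X|\le r$ and $X(T)=k$ from the approximating state. The controls converge, because $\mathcal F^t_{t'}$ is independent of $\mathbb F^{t'}$. We pass to the limit by (\ref{fwd}).
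\end{proof}

\section{Main result}

\subsection{Problem formulation}

Let $\eta$ be continuous and deterministic. Suppose that $b$ and $\sigma$ are continuous, with bounded continuous first and second derivatives in $(x,y,u)$. As in \cite{WS}, suppose that $|\sigma(t,x,y,u)-\sigma(t,x,y,u')|\ge\alpha|u-u'|$ for some $\alpha>0$. The substitution $q=\sigma(t,x,y,u)$ preserves square integrability of controls. It turns (\ref{orig}) into (\ref{sys}) with
\[
g(t,x,y,q)=b(t,x,y,\sigma^{-1}(t,x,y,q)),
\]
and this $g$ satisfies (H2.1). From now on we work with (\ref{sys}) on $[0,T]$, with initial path $\eta$, and assume only (H2.1). Let $\bar x$ be the solution for $q=0$.

\begin{definition}
For $r>0$, let $\mathcal R_r$ be the set of $k\in\R^n$ for which some control gives
\[
X(T)=\bar x(T)+k\quad\text{and}\quad\sup_{0\le t\le T}|X(t)-\bar x(t)|\le r,\qquad\text{a.s.}
\]
The system is \emph{locally controllable} if $0$ is an interior point of $\mathcal R_r$ for every $r>0$. It is \emph{rigid} if $\mathcal R_r=\{0\}$ for some $r>0$.
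\end{definition}

If $k\in\mathcal R_r$, then the constrained problem of \cite{WS} is feasible for every $K$ containing $\bar x(T)+k$. After replacing $X$ by $X-\bar x$, we may assume
\[
\eta=0,\qquad\bar x=0,\qquad g(t,0,0,0)=0.
\]
We do so throughout Sections 3.2--3.4.

\subsection{Variational equation and conjugate times}

Let $A(t)$, $B(t)$ and $C_i(t)$ be the derivatives of $g$ in $x$, $y$ and $q_i$ at $(t,0,0,0)$, and put $F''(t)=D^2F(t,0,0)$. The fundamental matrix of the variational equation is defined by
\[
\partial_tU(t,s)=A(t)U(t,s)+B(t)U(t-\delta,s),\qquad U(s,s)=I,\qquad U(t,s)=0\ \ (t<s).
\]
Put $\Phi(s)=U(T,s)$, and set $\Phi=B=0$ after $T$. Then $\Phi$ solves the adjoint equation (see \cite{HV})
\begin{equation}\label{adj}
\dot\Phi(s)=-\Phi(s)A(s)-\Phi(s+\delta)B(s+\delta),\qquad\Phi(T)=I.
\end{equation}
In particular, $\Phi$ is invertible on $[T-\delta,T]\cap[0,T]$ and of class $C^1$ on $[0,T-\delta]$.

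Let $\psi_s(x)$ be the value at $T$ of the noiseless solution started from $(0,x)\in\mathbb S_s$. By Gronwall's lemma and dominated convergence, $\psi_s(x)$ and its first two derivatives in $x$ are continuous in $(s,x)$. We have $\psi_s(0)=0$ and $D\psi_s(0)=\Phi(s)$. With $J(t)=(U(t,s)x,U(t-\delta,s)x)$, the second derivative is
\begin{equation}\label{hess}
H_s(x):=D^2\psi_s(0)[x,x]=\int_s^T\Phi(t)F''(t)[J(t),J(t)]dt .
\end{equation}

\begin{definition}
A time $s\in[0,T]$ is \emph{conjugate} if $\det\Phi(s)=0$, and \emph{regular} otherwise. An isolated conjugate time $s\in(0,T)$ is a \emph{fold time} if $\ker\Phi(s)=\R e$ with $|e|=1$ and $H_s(e)\notin\Ran\Phi(s)$. We call $H_s(e)$ its \emph{fold vector}.
\end{definition}

For $z=(\varphi,x)\in\mathbb S_t$, the linear prediction of the endpoint is
\[
L_tz=\Phi(t)x+\int_{t-\delta}^t\Phi(s+\delta)B(s+\delta)\varphi(s)ds .
\]
Note that $L_Tz=x$. Put $R(t,x,y,q)=g(t,x,y,q)-A(t)x-B(t)y-\sum_iC_i(t)q_i$ and $\Theta(s)=(X(s),X(s-\delta),q(s))$. By (\ref{adj}), every solution of (\ref{sys}) satisfies
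\begin{equation}\label{dual}
d\big(L_sZ(s)\big)=\Phi(s)\Big[\sum_iC_i(s)q_i(s)+R(s,\Theta(s))\Big]ds+\Phi(s)q(s)dW(s).
\end{equation}
The derivative $DR$ is bounded, continuous, and zero at the origin. For a fixed square integrable process $\Gamma$, the Cauchy--Schwarz inequality and dominated convergence therefore give
\begin{equation}\label{rem}
E\int|\Gamma|\,|R(s,\Theta)-R(s,\Theta')|ds\le o(1)\|\Theta-\Theta'\|\qquad\text{as }\|\Theta\|+\|\Theta'\|\to0.
\end{equation}

\begin{theorem}\label{rigid}
Let (H2.1) hold, and suppose that there is no conjugate time. Then there are $r,c>0$ such that every control with $\|X-\bar x\|_\infty\le r$ satisfies
\[
\|q\|^2\le cE|X(T)-EX(T)|^2 .
\]
In particular, the system is rigid.
\end{theorem}

\begin{proof}
Put $R_0(s)=R(s,X(s),X(s-\delta),0)$. By (H2.1) and (\ref{fwd}), $\|R_0\|\le cr\|X\|\le cr\|q\|$. Since $\Phi^{-1}$ is bounded, the drift in (\ref{dual}) is at most $c|\Phi q|+c|R_0|$ in modulus. It\^o's formula for $\exp(\lambda s)|L_sZ(s)-EX(T)|^2$, with $\lambda$ large, gives
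\[
\|q\|^2\le c\|\Phi q\|^2\le cE|X(T)-EX(T)|^2+cr^2\|q\|^2 .
\]
Choose $r$ so that $cr^2\le1/2$.
\end{proof}

Near a fold time there are nonzero displacements that leave the endpoint unchanged.

\begin{lemma}\label{fold}
Let $s_0$ be a fold time with kernel $\R e$ and fold vector $w$. For regular $s$ near $s_0$ there are $e_s\in\R^n$ and $\lambda_s\ne0$ such that $\psi_s(e_s)=0$ and $D\psi_s(e_s)$ is invertible. As $s\to s_0$,
\[
\lambda_s\to0,\qquad e_s/\lambda_s\to e,\qquad-\Phi(s)e_s/\lambda_s^2\to w/2 .
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit normal to $\Ran\Phi(s_0)$. By the implicit function theorem, the equation $(I-vv^\top)\psi_s(\lambda e+y)=0$ has a local solution $y(s,\lambda)\in e^\perp$. It satisfies $y(s,0)=0$ and $y_\lambda(s_0,0)=0$. Put $\beta(s,\lambda)=\langle v,\psi_s(\lambda e+y(s,\lambda))\rangle$. The derivative $\beta_\lambda$ is a Schur complement, so $D\psi_s(\lambda e+y)$ is invertible if and only if $\beta_\lambda\ne0$.

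Write $\beta=\lambda\widetilde\beta$. Then $\widetilde\beta(s_0,0)=0$ and $\widetilde\beta_\lambda(s_0,0)=\langle v,w\rangle/2\ne0$. Hence $\widetilde\beta(s,\cdot)$ has a zero $\lambda_s\to0$. For regular $s$ we have $\widetilde\beta(s,0)\ne0$, so $\lambda_s\ne0$ and $\beta_\lambda(s,\lambda_s)=\lambda_s\widetilde\beta_\lambda(s,\lambda_s)\ne0$. Take $e_s=\lambda_se+y(s,\lambda_s)$. The last limit follows from Taylor's formula applied to $\psi_s(e_s)=0$.
\end{proof}

\subsection{Backward construction of feasible states}

Fix $r>0$. We describe the directions $w$ for which the target $k$ remains attainable when the prediction falls short of it by about $\rho w$.

\begin{definition}
An \emph{$(\eps,\rho)$-chart} for $(w,k)$ at time $t$ is an $\eps$-Lipschitz map $\theta:\mathbb S_t\to\R^n$ with $|\theta|\le\eps\rho$, such that every $z$ with $\|z\|\le\rho/\eps$ and
\begin{equation}\label{chart}
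L_tz=k-\rho w+\theta(z)
\end{equation}
is $k$-feasible. Let $\cC_t$ be the set of $w\in\R^n$ such that, for every $\eps>0$, charts exist for all sufficiently small $\rho>0$ and all $|k|\le\rho/\eps$.
\end{definition}

It suffices to define $\theta$ on the ball $\|z\|\le\rho/\eps$, since it can be composed with the projection onto that ball. Rescaling $\rho$ shows that $\cC_t$ is invariant under positive dilations. It is closed, because a small change of $w$ can be absorbed into $\theta$. The choice $\theta=0$ shows that $0\in\cC_T$.

\begin{lemma}\label{transport}
There is a constant $c$ with the following property. For $\eps\in(0,1)$ and all small $\rho$, uniformly in $t<t'$, an $(\eps,\rho)$-chart at $t'$ yields a $(c\eps,\rho)$-chart at $t$ for the same $(w,k)$. Consequently $0\in\cC_{t'}\subset\cC_t$.
\end{lemma}

\begin{proof}
The noiseless flow $S:\mathbb S_t\to\mathbb S_{t'}$ is uniformly Lipschitz, $S0=0$, and its paths are bounded by $c\|z\|$. By (\ref{dual}) and (\ref{rem}), for small $\rho$ the map $N(z)=L_{t'}Sz-L_tz$ is $\eps^2$-Lipschitz on the ball of radius $\rho/\eps$. Hence $|N|\le\eps\rho$ there. The required chart is $\theta\circ S-N$.
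\end{proof}

Write $\cC_{s-}=\bigcap_{t<s}\cC_t$. In the next two proofs, constants do not depend on $\eps$, $\rho$ or $k$. We choose a large constant $c_1$, then $\eps$ small, then $\rho$ small, and let $\|\varphi\|,|k|\le\rho/(c_1\eps)$. Both proofs use the following observations.
\begin{itemize}
\item[(a)] At a regular time $t'$, the contraction principle solves (\ref{chart}) for $x$ as a function $\chi$ of the past. The Lipschitz constant of $\chi$ has a bound depending only on $t'$, and $|\chi(0)|\le c(|k|+\rho)$.
\item[(b)] Let $t$ be regular. Suppose that, for each $\varphi$ as above, Proposition \ref{window} gives a solution on $[t,t']$ with $|X|\le r$ and $Z(t')$ a.s.\ $k$-feasible. Put $\widehat\theta(\varphi)=L_tZ(t)-k+\rho w$. If $\widehat\theta$ is $c\eps$-Lipschitz and bounded by $c\eps\rho$, with $c\ge c_1$, then it is a $(c\eps,\rho)$-chart for $(w,k)$. Indeed, (\ref{chart}) forces $x=X(t)$ because $\Phi(t)$ is invertible, and Proposition \ref{paste} applies.
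\end{itemize}

\begin{lemma}\label{jump}
There is $r_0>0$ such that the following holds. If $s>0$ is regular, $|e|\le r_0$, $\psi_s(e)=0$ and $D\psi_s(e)$ is invertible, then $-\Phi(s)e\in\cC_{s-}$.
\end{lemma}

\begin{proof}
Take a chart $\theta$ for $(0,k)$ at time $s$, and let $\chi_1$ be given by (a).

Let $\Psi(z)$ be the noiseless endpoint from $z\in\mathbb S_s$. Composition with $F$ is of class $C^1$ from $L^2$ to $L^1$, so the implicit function theorem for the integral equation shows that $\Psi$ is of class $C^1$. Near $(0,e)$, the equation $\Psi=k$ therefore determines $x$ as a Lipschitz function of the past and of $k$. For fixed $k$, call this function $\chi_2$, and extend it to all pasts by projection onto a fixed small ball.

Apply Proposition \ref{window} on $[t,s]$, with $t=s-\rho^4$ and $P(\Omega_2)=\rho$. By (\ref{west}),
\[
\|X\|_\infty+\|q\|\le c_0|e|+c\rho/\eps,\qquad\|X|_{(0,s)}\|_{L^2(0,s)}\le\|\varphi\|+c\rho^2 .
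\]
Thus $|X|\le r$ if $r_0$ is small. On $\Omega_1$ we have $\|Z(s)\|\le\rho/\eps$, so $Z(s)$ is $k$-feasible. On $\Omega_2$ we have $\|Z(s)-(0,e)\|\le c\rho/\eps$. The noiseless continuation then ends at $k$, and by (\ref{fwd}) it is bounded by $r$ if $r_0$ is small. Neither restriction on $r_0$ depends on $s$.

Take $w=-\Phi(s)e$ in (b). Taking expectations in (\ref{dual}) gives
\[
\widehat\theta(\varphi)=E[1_{\Omega_1}\theta(Z(s))]+E\big[1_{\Omega_2}\big(L_sZ(s)-\Phi(s)e-k\big)\big]-E\int_t^s\Phi\Big[\sum_iC_iq_i+R\Big]d\tau .
\]
The three terms are bounded by $\eps\rho$, $c\rho^2/\eps$ and $c\rho^2$. By (\ref{west}), their Lipschitz constants are at most $c\eps$, $c\rho$ and $c\rho^2$. For small $\rho$ the time $t$ is regular, so (b) gives a $(c\eps,\rho)$-chart at $t$. Lemma \ref{transport} carries it to any fixed time before $s$.
\end{proof}

At regular times put $M_i=\Phi C_i\Phi^{-1}$. On an interval $[t,t']$ of regular times, let $\Gamma$ solve
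\[
d\Gamma(s)=-\sum_i\Gamma(s)M_i(s)dW_i(s),\qquad\Gamma(t)=I .
\]
Then $E\Gamma(t')=I$. By (\ref{dual}) and It\^o's formula, a solution with deterministic $Z(t)$ satisfies
\begin{equation}\label{gamma}
L_tZ(t)=E[\Gamma(t')L_{t'}Z(t')]-E\int_t^{t'}\Gamma\Phi R(s,\Theta)ds .
\end{equation}

\begin{lemma}\label{mix}
Let $t'>0$ be regular, and let $h=t'-t>0$ be sufficiently small. If $\zeta$ is $\mathcal F^t_{t'}$-measurable and takes finitely many values in $\cC_{t'}$, then $E[\Gamma(t')\zeta]\in\cC_t$.
\end{lemma}

\begin{proof}
Write $\zeta=\sum_j1_{\Omega_j}w_j$. Take charts $\theta_j$ for $(w_j,k)$ at $t'$, and the maps $\chi_j$ from (a). Proposition \ref{window} applies for all $h$ below a bound that depends only on $t'$. Fix such an $h$, with $[t,t']$ regular. By (\ref{west}), $|X|\le r$, $\|Z(t')\|\le\rho/\eps$ and $\|\Theta\|\le c\rho/\eps$. In particular $Z(t')$ is $k$-feasible. With $w=E[\Gamma(t')\zeta]$, formula (\ref{gamma}) gives
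\[
\widehat\theta(\varphi)=\sum_jE[1_{\Omega_j}\Gamma(t')\theta_j(Z(t'))]-E\int_t^{t'}\Gamma\Phi R(s,\Theta)ds .
\]
By (\ref{west}) and (\ref{rem}), as $\rho\to0$ this is bounded by $c\eps\rho+o(\rho)$ and has Lipschitz constant at most $c\eps+o(1)$. Now apply (b).
\end{proof}

\begin{lemma}\label{inv}
If $s>0$ is regular, then $\cC_{s-}$ is convex and invariant under $\exp(\tau M_i(s))$ for all $\tau\in\R$ and all $i$. The same is true for any nonincreasing family of closed cones with the property in Lemma \ref{mix}.
\end{lemma}

\begin{proof}
Let $w,w'\in\cC_{s-}$ and $t_0<t'<s$, with $t'$ regular. Put $t=t'-h$ and $\Delta W=W(t')-W(t)$. Take $\zeta=w$ on $\{\Delta W_1>0\}$ and $\zeta=w'$ elsewhere. Letting $h\to0$ gives $(w+w')/2\in\cC_{t_0}$, which proves convexity.

Next take $\zeta=\exp(\lambda\Delta W_i-\lambda^2h/2)w$ with $\lambda=-\tau/h$. By approximation in $L^2$, Lemma \ref{mix} applies to this $\zeta$. Girsanov's theorem gives $E[\Gamma(t')\zeta]=N(t')w$, where $\dot N=(\tau/h)NM_i$ and $N(t)=I$. Letting $h\to0$ gives $\exp(\tau M_i(t'))w\in\cC_{t_0}$. Finally let $t'\uparrow s$.
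\end{proof}

It remains to meet the initial condition exactly.

\begin{lemma}\label{hit}
Let $s>0$ be regular, and let $\kappa$ be an interior point of $\cC_{s-}$. Then $\kappa$ has a neighbourhood $V$ such that $\rho V\subset\mathcal R_r$ for all small $\rho>0$.
\end{lemma}

\begin{proof}
Choose $a>0$ and a simplex $\Sigma$ with vertices $w_0,\dots,w_n\in\cC_{s-}$ that contains the ball of radius $2a$ about $\kappa$. Let $V$ be the ball of radius $a$ about $\kappa$, and let $k=\rho\kappa'$ with $\kappa'\in V$. Fix a regular $t'\in(0,s)$ and a small $\eps<a/2$. Take charts for $(w_j,k)$ at $t'$, and the maps $\chi_j$ from (a).

Put $t=t'-\rho^4$, and choose an $\mathcal F^t_{t'}$-measurable random variable that is uniform on $[0,1]$. For $y=\sum_jp_jw_j\in\Sigma$, cut $[0,1]$ into consecutive intervals of lengths $p_0,\dots,p_n$. Let $\Omega_j$ be the event that the variable lies in the $j$th interval.

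Apply Proposition \ref{window} with $\varphi=0$, and call the solution $X^y$. Since $\|X^y\|_\infty+\|q\|\le c\rho$, the state at $t'$ is $k$-feasible. The map $G(y)=\rho^{-1}\Phi(t)X^y(t)$ is continuous, and (\ref{dual}) gives
\[
|G(y)+y-\kappa'|\le\eps+c\rho^2\le a .
\]
Hence $y\mapsto y+G(y)$ maps $\Sigma$ into itself. By Brouwer's theorem, $X^y(t)=0$ for some $y$. By Proposition \ref{paste}, the state $0\in\mathbb S_t$ is $k$-feasible. This state is reached by taking $q=0$ on $[0,t]$.
\end{proof}

\subsection{Local controllability}

For a conjugate time $s_0$ with $\ker\Phi(s_0)=\R e$, we introduce a rank condition.
\begin{itemize}
\item[$\mathbf{(H3.1)}$] There is a regular $t_1\in(0,s_0)$ such that $\R^n$ is the only subspace that contains the vectors $\nu_i=\Phi(s_0)C_i(s_0)e$, $1\le i\le d$, and is invariant under $M_1(t_1),\dots,M_d(t_1)$.
\end{itemize}

\begin{theorem}\label{main}
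Let (H2.1) hold.
\begin{itemize}
\item[(i)] Let $w_1,\dots,w_N$ be fold vectors, and let $\kappa$ be an interior point of the convex cone they generate. Then for every $r>0$ we have $\rho\kappa\in\mathcal R_r$ for all small $\rho>0$. If this cone is $\R^n$, the system is locally controllable.
\item[(ii)] If some fold time satisfies (H3.1), the system is locally controllable.
\end{itemize}
No assumption is made on the other conjugate times.
\end{theorem}

\begin{proof}
Fix $r>0$. Let $s_0$ be a fold time and $t<s_0$. By Lemmas \ref{fold}, \ref{jump} and \ref{inv}, for regular $s$ near $s_0$ we have
\begin{equation}\label{orbit}
-\Phi(s)\exp(\tau C_i(s))e_s=\exp(\tau M_i(s))\big(-\Phi(s)e_s\big)\in\cC_t,\qquad\tau\in\R .
\end{equation}

(i) Take $\tau=0$, divide by $\lambda_s^2$ and let $s\to s_0$. This shows that the fold vector of $s_0$ lies in $\cC_t$. Since fold times are isolated, there is a regular $s'>0$ before all $N$ fold times. The convex cone $\cC_{s'-}$ contains $w_1,\dots,w_N$. Both assertions follow from Lemma \ref{hit}, the second with $\kappa=0$.

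(ii) Divide (\ref{orbit}) by $|\lambda_s|$, and let $s\to s_0$ along a sequence on which $\lambda_s$ has a constant sign $\varsigma$. We obtain $-\varsigma\Phi(s_0)\exp(\tau C_i(s_0))e\in\cC_t$ for all $\tau$. Divide by $|\tau|$ and let $\tau\to0$ from either side. Since $\Phi(s_0)e=0$, this gives $\pm\nu_i\in\cC_t$.

By Lemma \ref{inv}, $\cC_{t_1-}\cap(-\cC_{t_1-})$ is a subspace invariant under every $M_i(t_1)$. It contains every $\nu_i$, so it is $\R^n$ by (H3.1). Apply Lemma \ref{hit} with $\kappa=0$.
\end{proof}

Part (i) has a converse when a change of measure removes the control from the drift.
\begin{itemize}
\item[$\mathbf{(H3.2)}$] $g(t,x,y,q)=F(t,x,y)+q\,\vartheta(t,x,y,q)$ for a bounded Borel function $\vartheta$ with values in $\R^d$.
\end{itemize}
This holds if the drift is uncontrolled. It always holds if $n=1$, because $g$ is Lipschitz in $q$.

\begin{theorem}\label{nec}
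Let (H2.1) and (H3.2) hold. Suppose that $p\in\R^n$ satisfies $\langle p,H_s(e)\rangle>0$ for all $s\in[0,T]$ and all nonzero $e\in\ker\Phi(s)$. Then, for small $r$, every nonzero $k\in\mathcal R_r$ satisfies $\langle p,k\rangle>0$.
\end{theorem}

\begin{proof}
Let $q$ realize $k\in\mathcal R_r\setminus\{0\}$. By Girsanov's theorem, $dX=Fdt+q\,d\widetilde W$, where $\widetilde W$ is a Brownian motion under an equivalent measure. All expectations and norms in this proof refer to that measure. Since $X$ is bounded and $k\ne0$, we have $0<\|q\|<\infty$.

With $R_0$ as in the proof of Theorem \ref{rigid}, we again have $\|R_0\|\le cr\|q\|$. By variation of constants,
\[
X(t)=\widehat X(t)+\int_0^tU(t,s)R_0(s)ds,\qquad\widehat X(t)=\int_0^tU(t,s)q(s)d\widetilde W(s).
\]
Hence $\|\widehat X\|\le c\|q\|$ and $\|X-\widehat X\|\le cr\|q\|$. As $X(T)$ is constant, comparing variances at $T$ gives $\|\Phi q\|\le cr\|q\|$.

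Now take expectations at $T$, expand $R_0$ to second order, and replace $X$ by $\widehat X$. It\^o's isometry and (\ref{hess}) give
\[
k=E\int_0^T\Phi R_0\,dt=\frac12\sum_iE\int_0^TH_s(q_i(s))ds+o(1)\|q\|^2,
\]
where $o(1)\to0$ as $r\to0$, uniformly in the control. By compactness there are $a,\lambda>0$ such that $\langle p,H_s(x)\rangle+\lambda|\Phi(s)x|^2\ge a|x|^2$ for all $s$ and $x$. Therefore $\langle p,k\rangle\ge(a/2-o(1))\|q\|^2>0$.
\end{proof}

\begin{corollary}\label{iff}
Let (H2.1) and (H3.2) hold. Suppose that every conjugate time is a fold time, and that the fold vectors of any $n$ or fewer of these times are linearly independent. Then the system is locally controllable if and only if the fold vectors generate $\R^n$ as a convex cone.
\end{corollary}

\begin{proof}
The conjugate times form a compact set of isolated points, so they are finite in number. Sufficiency is Theorem \ref{main}(i).

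Suppose that $0$ lies in the convex hull of the fold vectors. By Carath\'eodory's theorem and the independence assumption, $0$ is a combination of exactly $n+1$ of them with positive weights. These then generate $\R^n$ as a cone. Hence, if the cone is not $\R^n$, the fold vectors can be strictly separated from $0$, and Theorem \ref{nec} excludes local controllability.
\end{proof}

\subsection{Generic systems}

Fix $T$, $\delta$ and $\eta$. Let $\mathcal G$ be the space of all $g$ satisfying (H2.1), with the norm
\[
\sup_t|g(t,0,0,0)|+\sup|Dg|+\sup|D^2F| .
\]

\begin{theorem}\label{generic}
Let $n\ge2$. There is an open dense set $\mathcal G_0\subset\mathcal G$ such that, for $g\in\mathcal G_0$, the system is locally controllable if it has a conjugate time, and rigid otherwise.
\end{theorem}

\begin{proof}
Let $\mathcal G_0$ consist of the $g$ that either have no conjugate time, or have a fold time that is a simple zero of $\det\Phi$ and satisfies (H3.1). The alternative follows from Theorems \ref{rigid} and \ref{main}.

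The functions $\bar x,A,B,C_i,F''$ and $U$ depend continuously on $g$ in the uniform norm. By (\ref{adj}), $\Phi$ depends continuously on $g$ in $C^1[0,T-\delta]$. Simple zeros therefore persist under small perturbations, as do the fold condition and (H3.1). So $\mathcal G_0$ is open.

For density, we add terms that are linear in $(x-\bar x(t),y-\bar x(t-\delta),q)$. They leave $\bar x$ unchanged and produce arbitrary small continuous changes of $A$, $B$ and $C_i$.

\emph{Step 1.} Approximate $A$ and $B$ by polynomials. Then $\Phi$ is analytic on each closed interval between consecutive nodes, the nodes being $0$ and the points $T-j\delta\ge0$. Replace $B$ by $\lambda B$. At each node $\det\Phi$ is a polynomial in $\lambda$ that is nonzero at $\lambda=0$. For suitable $\lambda$ near $1$, all nodes are therefore regular, and there are finitely many conjugate times.

\emph{Step 2.} Replace $A$ by $A+Q$, where $Q$ is a matrix polynomial. The derivative of $\Phi(s)$ with respect to $Q$ at $0$ is
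\[
Q\longmapsto\int_s^T\Phi(t)Q(t)U(t,s)dt .
\]
Let $s$ be conjugate. If a matrix $N$ is orthogonal to all these integrals, then $\Phi(t)^\top NU(t,s)^\top=0$ on $[s,T]$. Both outer factors are invertible for $t$ slightly larger than $s$, so $N=0$.

Hence, on polynomials of a fixed large degree, $(s,Q)\mapsto\Phi(s)$ is a smooth submersion for small $Q$ and for $s$ near the conjugate times. Elsewhere $\Phi$ stays invertible. By Sard's theorem, for almost all small $Q$ the curve $\Phi$ is transversal to each manifold of matrices of corank $j\ge1$. That manifold has codimension $j^2$. So all zeros of $\det\Phi$ are simple and lie in $(0,T)$. If there is none, we are done.

\emph{Step 3.} Let $s_0$ be a zero, with kernel $\R e$, and let $v$ be a unit normal to $\Ran\Phi(s_0)$. Choose $\pi\in C_c^\infty(\R^n)$ equal to $|x|^2$ near $0$. Adding $\eps\,\pi(x-\bar x(t))\Phi(t)^\top v$ to $g$ leaves $\bar x$ and $\Phi$ unchanged. It changes $\langle v,H_{s_0}(e)\rangle$ by
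\[
2\eps\int_{s_0}^T|\Phi(t)^\top v|^2|U(t,s_0)e|^2dt\ne0 .
\]
So we can make $s_0$ a fold time.

Since $n\ge2$, a small change of $C_1$ near $s_0$ gives $C_1(s_0)e\notin\R e$, that is, $\nu_1\ne0$. A small change of $C_1$ near a regular $t_1\in(0,s_0)$ then makes $\Phi(t_1)^{-1}\nu_1$ a cyclic vector of $C_1(t_1)$. This gives (H3.1).
\end{proof}

\section{Applications of the main result}

We consider variants of the two models in \cite[Section 4]{WS}.

\subsection{Linear delayed systems}

Let
\begin{equation}\label{lin}
g(t,x,y,q)=A(t)x+B(t)y+\sum_iC_i(t)q_i,
\end{equation}
with continuous coefficients. There are no fold times, since $H_s=0$. By (\ref{dual}), applied to $X-\bar x$, we have $X(T)=Y(T)$, where
\begin{equation}\label{Y}
dY=\Phi\sum_iC_iq_i\,dt+\Phi q\,dW,\qquad Y(0)=\bar x(T).
\end{equation}
Without conjugate times, $\bar x(T)=E[\Gamma(T)X(T)]$. A bounded constraint set can then be met only if $\bar x(T)$ lies in a bounded set. The next theorem shows that a simple conjugate time can remove this restriction. It also shows that the fold condition cannot be dropped from Theorem \ref{main}(ii).

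\begin{theorem}\label{linear}
Let $g$ be given by (\ref{lin}).
\begin{itemize}
\item[(i)] If all zeros of $\det\Phi$ are simple, then $X(T)$ is deterministic only for $q=0$.
\item[(ii)] Let $s_0\in(0,T)$ be a simple zero of $\det\Phi$ satisfying (H3.1). Let $K$ contain a segment, however short, that is not parallel to $\Ran\Phi(s_0)$. Then for every initial path $\eta$ some control gives $X(T)\in K$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
At a simple zero $s_0$, let $e$ span the kernel and let $v$ be a unit normal to the range. Then $\mu=v^\top\dot\Phi(s_0)e\ne0$. With $D_\tau=I-vv^\top+\tau vv^\top$, we have near $s_0$
\begin{equation}\label{fact}
\Phi(s)=D_{s-s_0}\widetilde\Phi(s),\qquad\widetilde\Phi\text{ continuous and invertible},\qquad\widetilde\Phi(s_0)e=\mu v .
\end{equation}

(i) Suppose that $X(T)$ is deterministic. Let $s_0$ be the smallest time after which $q$ vanishes, and suppose that $s_0>0$. Put $a(h)=E\int_{s_0-h}^{s_0}|q|^2ds$. Since $Y(s_0)$ is constant, $Y(s_0)-Y(s_0-h)$ is orthogonal to stochastic integrals over $[s_0-h,s_0]$. For a constant matrix $N$, equation (\ref{Y}) therefore gives
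\[
E\int_{s_0-h}^{s_0}|N\Phi q|^2ds\le E\Big|\int_{s_0-h}^{s_0}N\Phi\sum_iC_iq_i\,ds\Big|^2\le ch\,a(h)\sup_{[s_0-h,s_0]}|N\Phi|^2 .
\]
If $s_0$ is regular, the choice $N=I$ gives $a(h)\le ch\,a(h)$.

If $s_0$ is conjugate, take $N=D_h^{-1}$. By (\ref{fact}), $N\Phi$ is uniformly bounded on $[s_0-h,s_0]$, and its inverse is uniformly bounded on $[s_0-h,s_0-h/2]$. Thus $a(h)-a(h/2)\le ch\,a(h)$. Summing over $h,h/2,\dots$ again gives $a(h)\le ch\,a(h)$. In both cases $a(h)=0$ for small $h$, which contradicts the choice of $s_0$.

(ii) The dynamics in (\ref{Y}) are invariant under translation, so we may take the segment to be $[-\kappa,\kappa]$ with $\langle v,\kappa\rangle\ne0$. Let $\mathcal A_t$ be the set of deterministic values of $Y(t)$ from which some $\mathbb F^t$-adapted control gives $Y(T)\in[-\kappa,\kappa]$. These sets are convex, symmetric and nonincreasing in $t$, and they contain $\pm\kappa$. We must show that $\mathcal A_0=\R^n$.

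On a regular interval $[t,t']$, equation (\ref{Y}) is a classical linear BSDE for $(Y,\Phi q)$. Hence $E[\Gamma(t')\zeta]\in\mathcal A_t$ whenever $\zeta$ is $\mathcal F^t_{t'}$-measurable with finitely many values in $\mathcal A_{t'}$. The subspaces $\mathcal V_t=\{w:\R w\subset\mathcal A_t\}$ therefore have the property in Lemma \ref{mix}.

Take $[t,t']=[s_0-2h,s_0-h]$. By (\ref{fact}), the matrices $D_h^{-1}M_iD_h$ are uniformly bounded on this interval. Expand $D_h^{-1}\Gamma D_h$ to first order. The remainder is $O(h)$ in $L^2$, and so
\[
\Gamma(t')=I-\sum_i\int_t^{t'}M_i\,dW_i+O(1)\quad\text{in }L^2 .
\]
Also $(s-s_0)M_i(s)\to\mu^{-1}\nu_iv^\top$ as $s\to s_0$. Let $\zeta=\kappa\operatorname{sgn}(W_i(t')-W_i(t))$ and $y_h=E[\Gamma(t')\zeta]$. Then
\[
\sqrt h\,y_h=-\sqrt{2/\pi}\int_t^{t'}M_i\kappa\,ds+O(\sqrt h)\longrightarrow\sqrt{2/\pi}\,(\log2)\,\mu^{-1}\langle v,\kappa\rangle\,\nu_i .
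\]
For fixed $t_0<s_0$ and small $h$ we have $y_h\in\mathcal A_{t_0}$. By convexity and symmetry, the closure of $\mathcal A_{t_0}$ contains $\R\nu_i$. Since $0$ is in the relative interior of $\mathcal A_{t_0}$, it follows that $\nu_i\in\mathcal V_{t_0}$. Lemma \ref{inv} and (H3.1) now give $\mathcal V_{t_1-}=\R^n$, and hence $\mathcal A_0=\R^n$.
\end{proof}

\subsection{A production-consumption model with negative feedback}

Let $n=d=\delta=1$. Let $X$ and $u$ be the deviations of capital and consumption from a steady state, with $u$ unconstrained, and consider
\begin{equation}\label{prod}
\begin{cases}
dX(t)=[f(X(t-1))-u(t)]dt+\sigma_0u(t)dW(t), & 0\le t\le T;\\
X(t)=0, & -1\le t\le0 .
\end{cases}
\end{equation}
Here $\sigma_0\ne0$, the function $f\in C^2$ has bounded first and second derivatives, and
\[
f(0)=0,\qquad f'(0)=-1,\qquad f''(0)<0 .
\]
Then $\Phi(s)=\gamma(T-s)$, where $\gamma=1$ on $[0,1]$ and $\dot\gamma(t)=-\gamma(t-1)$ afterwards. For $0\le a\le1$,
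\begin{align*}
\gamma(1+a)&=1-a, & \gamma(3+a)&=-\tfrac12+\tfrac12a^2-\tfrac16a^3,\\
\gamma(2+a)&=-a+\tfrac12a^2, & \gamma(4+a)&=-\tfrac16+\tfrac12a-\tfrac16a^3+\tfrac1{24}a^4 .
\end{align*}
The first two zeros of $\gamma$ are $2$ and a number $\tau_2\in(4,4.4)$, approximately $4.346$. Both are simple.

\begin{theorem}
For system (\ref{prod}) under the above assumptions, the following hold.
\begin{itemize}
\item[(i)] If $T<2$, the system is rigid.
\item[(ii)] If $2<T<\tau_2$, then for every small $r>0$ there is $\rho>0$ with $[-\rho,0]\subset\mathcal R_r\subset(-\infty,0]$.
\item[(iii)] If $T>\tau_2$, the system is locally controllable.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{rigid}. By (\ref{hess}), $H_{T-\tau}(1)=f''(0)I(\tau)$, where
\[
I(\tau)=\int_0^{\tau-1}\gamma(\tau-1-t)\gamma(t)^2dt .
\]
Since $I(2)=1$, for $T>2$ the time $T-2$ is a fold time with negative fold vector. Theorems \ref{main}(i) and \ref{nec} give (ii).

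For (iii) it suffices, by Theorem \ref{main}(i), to show that $I(\tau_2)<0$. We split the integral into four parts.
\begin{itemize}
\item The integral over $[0,1]$ equals $\gamma(\tau_2-1)-\gamma(\tau_2)\le-0.42$.
\item On $[1,2]$ we have $\gamma(\tau_2-1-t)\le\gamma(3-t)=t-1$, so this part is at most $1/12$.
\item The integral over $[2,3]$ is at most $\int_2^3\gamma^2dt=2/15$.
\item On $[3,\tau_2-1]$ the integrand is at most $1/4$, so this part is at most $0.1$.
\end{itemize}
The sum is less than $-0.1$.
\end{proof}

\begin{remark}
In the plane one fold can suffice. With the same $f$ and zero initial path, consider
\[
dX_1=[f(X_1(t-1))-u_2]dt+u_1dW,\qquad dX_2=u_1dt+u_2dW .
\]
Here $\Phi(s)=\operatorname{diag}(\gamma(T-s),1)$, and the system is rigid for $T<2$. For $T>2$, the time $T-2$ is a fold time, and (H3.1) holds because $C_1$ has no real eigenvector. The system is then locally controllable. If instead $f(y)=-y$, Theorem \ref{linear}(ii) applies for every $T>2$.
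\end{remark}

\section{Conclusions}

A delay can make a one-point terminal constraint feasible even though every departure from the noiseless trajectory creates noise. Near that trajectory, conjugate times decide the question for generic systems with $n\ge2$. For scalar systems and for uncontrolled drifts, the fold vectors decide it when the conjugate times are folds in general position. We have not classified degenerate conjugate times, and we have not treated random targets or pointwise bounds on the control.

\end{document}
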